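# The Compactness Parameter in Redistricting Simulation: A Phase Transition and a Polynomial-Time Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

Redistricting simulations commonly weight a plan by the product of its districts' spanning tree counts, raised to a compactness parameter $\rho$. Existing samplers work well only near $\rho=1$. We explain why, and overcome the limitation for $\rho>1$, for any fixed number of districts on the $n\times n$ grid. First, we show that $\rho=1$ is a critical point: a typical plan cuts order $n^2$ edges below it and order $n$ edges above it. Second, we determine the optimal cost of sampling by splitting uniform spanning trees. Up to polynomial factors, it is $\exp\Theta(n(\rho-1)^{4/5})$ above the critical point and $\exp\Theta(n^2(1-\rho)^{8/5})$ below it. Third, we propose a Sequential Monte Carlo algorithm that merges fragments of plans and runs in polynomial time for every fixed $\rho>1$. Finally, we prove that on general planar maps sampling is NP-hard for every $\rho\ne1$, even on two-district maps where $\rho=1$ is easy.

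***Keywords*** redistricting simulation • Sequential Monte Carlo • compactness • uniform spanning tree • phase transition

## 1 Introduction

An enacted districting plan is often judged by comparison with an ensemble of simulated plans. The comparison is most persuasive when the simulated plans are as compact as the enacted one. The Sequential Monte Carlo (SMC) algorithm of McCartan and Imai (2023), and its generalization (gSMC) by O'Sullivan, Imai and McCartan (2026), control compactness through an exponent $\rho$ on the number of spanning trees of each district.

In practice this exponent can hardly be moved. In both applications of O'Sullivan et al., the enacted plan is more compact than over 98% of the plans simulated at $\rho=1$. Yet for the Pennsylvania House, many convergence diagnostics already fail at $\rho=1.065$. Their experiments suggest that the usable range of $\rho$ shrinks as the map grows and that it extends further above 1 than below. They leave open the problem of characterizing this range.

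Similar difficulties have been reported for Markov chain methods (Autry et al., 2023) and have motivated new chains (DeFord et al., 2025; Akitaya et al., 2026). At $\rho=1$, grids with a fixed number of districts can be sampled in polynomial time (Charikar et al., 2022; Cannon et al., 2024). We know of no such guarantee for any other exponent.

This paper addresses the other exponents. First, we show that the target distribution has a phase transition at exactly $\rho=1$, and we find the order of the boundary length on both sides, uniformly down to the critical window. Procaccia and Tucker-Foltz (2022) proved that the tree count of a plan decays exponentially in its boundary length. Locating the transition also requires weighing this decay against the number of plans. Najt et al. (2019) discussed the analogous transition for a penalty on cut edges, through self-avoiding walks (Duminil-Copin et al., 2014). With two districts, our boundary is a loop-weighted walk of the kind introduced by Kozdron and Lawler (2007).

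Second, we determine how many trees a tree-splitting sampler needs. Polynomially many suffice only in a window of width $n^{-5/4}$ around $\rho=1$, up to explicit logarithms. Outside the window, the logarithm of the cost below 1 is of the order of the square of its value at the same distance above 1. This accounts for both empirical patterns. The proof builds on the growth exponent $5/4$ of loop-erased random walk (Kenyon, 2000; Lawler, 2014) and on estimates of Barlow et al. (2021), who found the lower-tail exponent 4 for its length. We also need the upper-tail exponent $8/3$, which goes beyond the exponential bound of Barlow and Masson (2010).

Third, we give a polynomial-time sampler for every fixed $\rho>1$. It assembles plans from small rectangles and draws no spanning trees. Its analysis rests on a regularity theorem: a typical boundary has at most linear length in every box of at least logarithmic size. This controls the long-range dependence created by the tree counts.

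The algorithm is a form of divide-and-conquer SMC (Lindsten et al., 2017), with thinning in the style of Fearnhead and Clifford (2003). Its dissection and patching arguments are modeled on Arora (1998). The variance analysis over shared subtrees follows an idea of Meel and de Colnet (2024), and our way of restoring population balance is a discrete analogue of Almgren's volume-fixing variations (see Maggi, 2012).

Finally, we show that some assumption on the map is necessary. On general planar maps, sampling is NP-hard for every $\rho\ne1$. For $\rho<1$ this adapts the construction of Najt et al. (2019) for $\rho=0$. The case $\rho>1$ requires a different reduction.

## 2 The Problem Formulation

### 2.1 Setup

Fix a number of districts $D\ge2$ and a population tolerance $\delta\in(0,1)$. Except in Section 5, the map $G=(V,E)$ is the $n\times n$ grid, each cell has population one, and $n$ is sufficiently large.

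A *plan* $\xi$ is a partition of $V$ into $D$ connected districts. We treat it as a labeling $V\to\{1,\dots,D\}$, which multiplies all counts by $D!$. A plan is *balanced* if every district's population is within $\delta n^2/D$ of $n^2/D$. We write $\mathcal C(\xi)$ for its set of *cut edges*, those whose ends have different labels.

### 2.2 Target Distribution

Let $\tau$ count spanning trees, and let $G_1,\dots,G_D$ be the districts of $\xi$. The target distribution on balanced plans is
$$
\pi_\rho(\xi)=\frac{w(\xi)^\rho}{Z_\rho},\qquad w(\xi)=\frac{\prod_k\tau(G_k)}{\tau(G)},\qquad Z_\rho=\sum_{\xi\text{ balanced}}w(\xi)^\rho .
$$
This is the target of O'Sullivan et al. when the only constraints are contiguity and population balance. Note that $w\le1$.

### 2.3 Tree-Splitting Samplers

A *tree-splitting sampler* maintains a pool of partitions of $V$ into at most $D$ connected regions, starting from the blank map. In one step it selects a region of a pooled partition and draws a fresh uniform spanning tree of that region. It may then add to the pool any refinements obtained by deleting edges of this tree. Its output is a pooled plan. All selections may depend arbitrarily on the past, and the *cost* is the number of trees drawn.

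This class contains gSMC with any splitting schedule, sampling space and weights. When $D=2$, it also contains gSMC with merge–split moves.

## 3 The Phase Transition

For $\rho\in[0,2]$, define
$$
\beta=|\rho-1|,\qquad \Phi=\begin{cases}n\,\beta^{4/5}&\rho\ge1,\\ n^2\beta^{8/5}&\rho<1.\end{cases}
$$
In this section the positive constants $c,C$ depend only on $D$ and $\delta$, so $\rho$ may vary with $n$.

**Theorem 3.1 (Phase Transition).** *Suppose $\Phi\ge C\log n$. Then $c\Phi\le|\log Z_\rho|\le C\Phi$, and with $\pi_\rho$-probability at least $1-e^{-c\Phi}$,*
$$
c\,\Phi/\beta\le|\mathcal C(\xi)|\le C\,\Phi/\beta .
$$

Thus the number of cut edges has order $n(\rho-1)^{-1/5}$ above the critical point and $n^2(1-\rho)^{3/5}$ below it.

**Theorem 3.2 (Cost of Tree Splitting).**

*(a) Suppose $\Phi\ge C\log n$. The output of any tree-splitting sampler of cost at most $e^{c\Phi}$ has total variation distance at least $1-e^{-c\Phi}$ from $\pi_\rho$.*

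*(b) For every $\rho\in[0,2]$ and $\varepsilon\in(0,1)$, some tree-splitting sampler of cost $n^Ce^{C\Phi}/\varepsilon^2$ achieves distance at most $\varepsilon$.*

In particular, tree splitting has polynomial cost if and only if
$$
-O\big(n^{-5/4}(\log n)^{5/8}\big)\ \le\ \rho-1\ \le\ O\big(n^{-5/4}(\log n)^{5/4}\big).
$$
Both theorems are proved in Appendix A.2.

## 4 The Proposed Algorithm

Fix $\rho>1$. By Section 3, uniform trees almost never offer boundaries as short as the target requires. We therefore build the boundaries directly, by merging pieces of plans.

### 4.1 Regularity of Compact Plans

Let $Q(v,r)$ be the set of cells within distance $r$ of $v$. Unless stated otherwise, all distances $d$ are in the $\ell^\infty$ norm.

**Theorem 4.1 (Regularity).** *There are $K_1,C,c>0$, depending on $D,\delta,\rho$, with the following property. For $1\le r_0\le n$, with $\pi_\rho$-probability at least $1-n^Ce^{-cr_0}$, every box $Q(v,r)$ with $r\ge r_0$ contains at most $K_1r$ cut edges.*

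The proof is in Appendix A.3. The theorem lets us dissect a typical plan along lines that meet its boundaries only a bounded number of times.

### 4.2 Fragments and Their Weights

A *fragment* $x$ is a labeling of a rectangle $Q\subseteq V$. The *free sides* of $Q$ are its extreme rows and columns that have neighbors outside $Q$.

Let $\Lambda$ be the $(n-1)\times(n-1)$ grid of bounded faces of $G$. Let $\partial Q$ be the set of faces with some but not all corners in $Q$. Let $\Gamma(x)$ be the set of faces whose four corners lie in $Q$ and do not all have the same label.

Write $\mathbf L$ for $4I$ minus the adjacency matrix of $\Lambda$, with subscripts denoting principal submatrices. For $A,B\subseteq\Lambda$, define
$$
g(A)=\frac{\det\mathbf L_{\Lambda\setminus A}}{\det\mathbf L},\qquad U(A,B)=\sum_{z\in\Lambda}\big(1+d(z,A)+d(z,B)\big)^{-2},
$$
with $U=0$ if either set is empty. The weight $\gamma(x)$ is $g(\Gamma(x))^\rho$, rounded down to a power of two. The quantity $U(\Gamma(x),\partial Q)$ will bound the interaction of $x$ with everything outside $Q$.

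The algorithm has parameters $K,r_0,N$. A rectangle is *small* if both side lengths are at most $r_0$.

**Definition 4.1 (Admissible Fragment).** A fragment $x$ on $Q$ is *admissible* if the following conditions hold.

1. The label changes at most $K$ times along each free side.
2. $U(\Gamma(x),\partial Q)\le K\lceil\log n\rceil$.
3. If $Q$ is small, then $x$ has at most $Kr_0$ cut edges, and their dual segments together with the perimeter of $Q$ form a connected set.
4. If $Q$ is not small, it can be split into two rectangles on which $x$ is admissible.

The first split in condition 4, under a fixed ordering, is called *canonical*. The two restrictions it produces are the *children* of $x$.

The *type* of $x$ records $Q$, the labels on the free sides, and which cells on those sides are joined by monochromatic paths in $Q$. For each label, it also records the population and the number of components that miss the free sides. Replacing a fragment of a balanced plan by another of the same type gives a balanced plan. By condition 1, admissible fragments have only $n^{O(1)}$ types when $K$ is constant.

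### 4.3 The Merging Procedure

**Algorithm 1.** Process the rectangles $Q\subseteq V$ in order of increasing area.

1. *Form candidates.* If $Q$ is small, every admissible fragment $x$ on $Q$ is a candidate, with $Y^-(x)=1$. Otherwise, consider every pair of retained fragments $x_1,x_2$ whose rectangles partition $Q$. Their union $x$ is a candidate if it is admissible and has children $x_1,x_2$. In that case set $Y^-(x)=Y(x_1)Y(x_2)$.
2. *Weight.* For each type $\nu$, let $\hat Z_\nu$ be the sum of $\gamma(x)Y^-(x)$ over its candidates.
3. *Thin.* For a candidate $x$ of type $\nu$, let $q(x)$ be $\min\{1,N\gamma(x)Y^-(x)/\hat Z_\nu\}$, rounded up to a power of two. Retain $x$ independently with probability $q(x)$, and if it is retained set $Y(x)=Y^-(x)/q(x)$.

At the end, let $\hat Z=\sum w(\xi)^\rho Y(\xi)$, summed over the retained fragments on $V$ that are balanced plans. Output one of these plans with probability proportional to its term.

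**Theorem 4.2 (Polynomial-Time Sampling).** *Fix $D$, $\delta$ and a rational $\rho>1$. In time polynomial in $n$ and $1/\varepsilon$, one can sample within total variation distance $\varepsilon$ of $\pi_\rho$. In the same time, one can estimate $Z_\rho$ to relative error $\varepsilon$ with probability at least $1-\varepsilon$.*

Algorithm 1 achieves this with constant $K$, with $r_0=O(\log(n/\varepsilon))$, and with polynomial $N$. When $\varepsilon$ is exponentially small in $n$, we use direct enumeration instead. The proof is in Appendix A.4.

## 5 General Planar Maps

Call a planar map *two-centered* if two adjacent units $s,t$ have equal populations, every other unit has population one, and a two-district plan is balanced exactly when it separates $s$ from $t$. The last condition holds once the common population is a large enough multiple of $|V|$. On such a map, $\pi_1$ is sampled exactly by drawing a uniform spanning tree that contains $st$ and deleting that edge.

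**Theorem 5.1 (Hardness).** *Fix a rational $\rho\ge0$ with $\rho\ne1$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples within total variation distance $1/4$ of $\pi_\rho$ on two-centered planar maps with $D=2$.*

The proof is in Appendix A.5.

## 6 Conclusion

The default $\rho=1$ is a critical point of the target distribution. On the grid, no choice of schedule or weights lets tree splitting leave a vanishing window around it at polynomial cost. For $\rho>1$, however, this barrier belongs to the method, and merging fragments avoids it.

Several questions remain. The degree of our polynomial is large and depends on $D$, $\delta$ and $\rho$, and we have not implemented the algorithm. Our lower bound does not cover merge–split moves when $D\ge3$. We also do not know whether any method samples grid plans in polynomial time for a fixed $\rho<1$.

## A Proofs

Constants $c,C$ may change from line to line. They depend only on $D,\delta$ in A.1 and A.2, and may also depend on $\rho$ afterwards.

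### A.1 General Definitions and Results

Let $G^*$ be the planar dual of $G$, with vertex set $\Lambda\cup\{o\}$, and write $S^*$ for the dual of an edge set $S$. Let $w(S)$ be the number of maximal spanning forests of $G-S$, divided by $\tau(G)$. Then $w(\xi)=w(\mathcal C(\xi))$, and duality gives $w(S)=\tau(G^*/S^*)/\tau(G^*)$.

For a partition $\xi$ into at most $D$ connected regions, $\mathcal C(\xi)^*$ is bridgeless and has cycle rank less than $D$. It therefore has fewer than $D$ components. Cutting it at $o$ and at its branch points leaves at most $3D$ *arcs*, each separating a fixed pair of regions.

**Lemma A.1 (Tree Counts).**

*(a) If $S\subseteq\mathcal C(\xi)$, then $w(\xi)\le2^{D-|\mathcal C(\xi)\setminus S|}w(S)$. Moreover, $\sum_{\xi:\,\mathcal C(\xi)\supseteq S}w(\xi)\le n^Cw(S)$.*

*(b) If $S\subseteq S'$ and $S^*$ has $j$ components, then $w(S')\ge n^{-C(j+1)}4^{-|S'\setminus S|}w(S)$.*

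*(c) Every plan satisfies $n^{-C}\le g(\Gamma(\xi))/w(\xi)\le n^C$. Adding one face to $A$ multiplies $g(A)$ by a factor in $[1/4,n]$.*

*Proof.* (a) Delete the edges of $\mathcal C(\xi)\setminus S$ one at a time. Fewer than $D$ are bridges when deleted, and these leave the count unchanged. Any other edge multiplies the count by one minus its effective resistance. By comparison with $\mathbb Z^2$, that resistance is at least $1/2$. For the sum, every spanning forest of $G-S$ with $D$ components arises from a maximal one by deleting fewer than $D$ edges.

(b) Take a maximal forest among the edges $(S'\setminus S)^*$ in $G^*/S^*$. Root each of its trees, and contract the edges from the roots outward. Each contraction multiplies the tree count by an effective resistance, which is at least the reciprocal of the degree of the newly reached vertex. That degree is 4, except for at most $j+1$ vertices of degree at most $4n^2$.

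(c) By the matrix-tree theorem, $g(A)\tau(G^*)$ counts spanning trees of $G^*$ with $A\cup\{o\}$ identified to a point. Identifying two vertices multiplies a tree count by the effective resistance between them. This gives the second claim. For $A=\Gamma(\xi)$, fewer than $D$ identifications are needed starting from $G^*/\mathcal C(\xi)^*$, and each resistance lies in $[n^{-C},n^C]$. ∎

Give each rooted closed walk in $\Lambda$ of length $t\ge1$ the mass $4^{-t}/t$. Let $\mu(A)$ be the mass of the walks meeting $A$, and $\mu(A,B)$ the mass of those meeting both $A$ and $B$.

**Lemma A.2 (Interaction).** *We have $g(A)=4^{-|A|}e^{\mu(A)}$ and $\mu(A,B)\le CU(A,B)$. For disjoint $A,B$,*
$$
g(A\cup B)=g(A)\,g(B)\,e^{-\mu(A,B)}. \tag{1}
$$

*Proof.* Both identities follow by applying $-\log\det(I-P)=\sum_t\operatorname{tr}(P^t)/t$ to principal submatrices of $P=I-\mathbf L/4$.

A walk rooted at $z$ that meets both sets reaches distance $s=\max\{d(z,A),d(z,B)\}$ from $z$. Simple random walk does so and is back at $z$ at time $t$ with probability at most $Ct^{-1}e^{-cs^2/t}$. Indeed, by time reversal we may assume that it reaches distance $s$ in the first half. We then use the maximal inequality for that half and the bound $C/t$ on transition probabilities for the other. Finally, $\sum_tt^{-2}e^{-cs^2/t}\le C(1+s)^{-2}$. ∎

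Call a partition into at most $D$ connected regions *nondegenerate* if each region has at least $(1-\delta)n^2/(2D)$ cells.

**Lemma A.3 (Averaging over Lines).** *Let $\xi$ be nondegenerate.*

*(a) Every cut edge belongs to a minimal cut contained in $\mathcal C(\xi)$ whose dual curve has diameter at least $cn$.*

*(b) Let $Q$ have sides at most $a\le n$, with at most $Ka$ cut edges within distance $a$ of $Q$, where $K\ge1$. Put $A=\Gamma(\xi|_Q)$. Then*
$$
\#\{z:d(z,A)\le s\}\le CKas\quad(1\le s\le a/2),\qquad \sum_\ell U(A,\ell)\le CKa\log n,
$$
*where $\ell$ ranges over the rows and columns of $\Lambda$ passing through $Q$.*

*Proof.* (a) Take a minimal cut of the multigraph of regions that contains the given edge. It is also a minimal cut of $G$, so its dual is a simple curve. If that curve has diameter $s<n-2$, one side lies in a square of side $s+2$. This side contains a whole region.

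(b) By (a), every face of $A$ has at least $cs$ cut edges within distance $s$. A maximal $4s$-separated subset of $A$ therefore has at most $CKa/s$ points, which gives the first bound.

A face $z$ contributes at most $C/(1+d(z,A))$ to the sum over lines. By the first bound, each dyadic range of $d(z,A)$ up to $a/2$ contributes at most $CKa$. The remaining faces contribute at most $C\log n$ per line. ∎

### A.2 The Phase Transition

For a connected induced subgraph $H$ of $G$, let $T_H$ be a uniform spanning tree. Let $F_H$ consist of the duals of the edges of $H$ that are not in $T_H$. We regard $F_H$ as a subgraph of the infinite dual lattice, where it is a forest. Let $\mathcal U$ be the uniform spanning tree of that lattice.

We use the following standard facts (Feder and Mihail, 1992; Lyons and Peres, 2016, Chapters 4 and 10). Uniform spanning trees are negatively associated. The tree $T_H$ stochastically dominates the restriction to $H$ of the uniform spanning tree of $\mathbb Z^2$. The latter is self-dual and one-ended. Consequently, for nonnegative increasing functions $f_i$ of disjoint finite edge sets,
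$$
\mathbb E\prod_if_i(F)\le\prod_i\mathbb Ef_i(\mathcal U)\qquad\text{for }F=F_H\text{ or }F=\mathcal U. \tag{2}
$$

We also use Proposition 2.9 of Barlow et al. (2021), which implies the following. For $\lambda\ge\lambda_0$ and $k\ge1$, with probability at least $1-Ce^{-c\lambda^{1/16}}$, the balls in the tree metric of $\mathcal U$ satisfy
$$
|B_{\mathcal U}(z,R)|\ge R^{8/5}/\lambda,\qquad B_{\mathcal U}(z,R)\subseteq\{y:d(y,z)\le\lambda R^{4/5}\} \tag{3}
$$
for all $z$ within distance $k$ of a given point and all $R\in[e^{-\lambda^{1/40}}k^{5/4},\,k^{5/4}]$.

Tile the dual lattice by $r\times r$ *blocks*. A block $b$ is *$\alpha$-short* in $F$ if some path of $F$ with at most $\alpha r^{5/4}$ edges starts in $b$ and reaches distance $r$ from its start. Let $X_b$ count the vertices $z\in b$ from which $F$ has two paths to distance $r$ that share only $z$.

Both notions are increasing in $F$ and depend only on the $3\times3$ array of blocks around $b$. The blocks therefore fall into nine *classes*, within each of which (2) applies.

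**Lemma A.4 (One Block).** *In $\mathcal U$, uniformly in $r$, the probability that $b$ is $\alpha$-short tends to zero with $\alpha$, and the sub-Gaussian norm of $X_b$ is at most $Cr^{5/4}$.*

*Proof.* Apply (3) around $b$ with $k=3r$, at radii $R=(r/2\lambda)^{5/4}$ and $R/4$. Both radii are in range for large $\lambda$. On the resulting event, $b$ is not $(2\lambda)^{-5/4}$-short, which proves the first claim.

We next show that $X_b\le C\lambda^2r^{5/4}$ on the same event. If $R<8$, this follows from $X_b\le r^2$. Otherwise, orient $\mathcal U$ toward its end, number its generations by integers, and put $h=\lceil R/4\rceil$.

A counted vertex $z$ has a descending path to distance $r$, and this path has more than $R$ edges. Consider the ball of radius $R/4$ about its $h$th vertex. By (3), this ball shows that $z$ has at least $cr^2/\lambda^3$ descendants within $2h$ generations. All of them lie within distance $r/2$ of $b$. These descendant sets are disjoint for vertices whose generations agree modulo $2h+1$. Hence $X_b\le C(2h+1)\lambda^3\le C\lambda^2r^{5/4}$. Integrating the tail gives $\mathbb EX_b\le Cr^{5/4}$.

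Now write the sub-Gaussian norm of $X_b$ as $a(r)r^{5/4}$. For $r\ge J$, cover $b$ by $J^2$ blocks $b'$ of side $r'=\lceil r/J\rceil$. Then $0\le X_b\le\sum X_{b'}$, and the sum has mean at most $CJ^2r'^{5/4}$. By (2), the centered sum over each class has moment generating function at most $\exp(C\theta^2J^2a(r')^2r'^{5/2})$ for $\theta\ge0$. It follows that
$$
a(r)\le CJ^{3/4}+CJ^{-1/4}a(r').
$$
Fix $J$ so that the last coefficient is at most $1/2$. Induction on $r$ then bounds $a(r)$. ∎

**Lemma A.5 (Path Lengths).** *For every $\lambda\ge1$ there is $A$ such that, for all $H$, $1\le r\le n$ and $m\ge10$, each of the following events has probability at most $Cn^2e^{-\lambda m}$.*

*(a) Some simple path of $F_H$, inside a prescribed set of $m$ blocks, has more than $Amr^{5/4}$ edges.*

*(b) Some simple path of $F_H$ visits at least $m$ blocks and has fewer than $mr^{5/4}/A$ edges.*

*Proof.* (a) Lemma A.4, (2) and Hölder's inequality give $\mathbb E\exp(\sum_bX_b/r^{5/4})\le e^{Cm}$, where the sum is over the prescribed blocks. Outside an event of the stated probability, we thus have $\sum_bX_b\le(C+\lambda)mr^{5/4}$. By a union bound, we may also assume that $X_{b'}\le(C+\lambda)ms^{5/4}$ for every block $b'$ of every dyadic side $s<r$.

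Path vertices at distance at least $r$ from both ends are counted in $\sum_bX_b$. Those whose distance to the nearer end lies in $[s,2s)$ are counted in $O(1)$ blocks of side $s$. Summing over $s$ proves (a).

(b) There are at most $n^2C^m$ connected sets of $m$ blocks meeting the map. Let $p$ bound the probability that a block is $\alpha$-short in $\mathcal U$. By (2), at least half of a given set is $\alpha$-short with probability at most $2^mp^{m/18}$. For small $\alpha$, this happens for no set, except with the stated probability.

The path then visits at least $m/18$ blocks of one class that are not $\alpha$-short. Its diameter is at least $2r$, since $m\ge10$. Each of these blocks therefore supplies a subpath with more than $\alpha r^{5/4}$ edges, and the subpaths are disjoint. ∎

**Proposition A.6 (Tree Cuts).**

*(a) Let $H$ be a region of a partition. The probability that $T_H$ yields a refinement into at most $D$ regions with at least $L$ new cut edges is at most $n^C\exp\{-c(L/n^{5/4})^{8/3}\}$.*

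*(b) The probability that $T_G$ can be cut into a nondegenerate partition with at least two regions and at most $L$ cut edges is at most $n^C\exp\{-c(n^{5/4}/L)^4\}$.*

*(c) Let $1\le r\le cn$, and let $m\ge\log n$ be either $n/r$ or $(n/r)^2$. The balanced plans with $cmr^{5/4}\le|\mathcal C(\xi)|\le Cmr^{5/4}$ have total $w$-weight at least $e^{-Cm}$.*

*Proof.* (a) The new cut is a union of at most $3D$ arcs. Removing the duals of the deleted tree edges leaves at most $4D$ simple paths of $F_H$. We may assume $L\le2n^2$. Apply Lemma A.5(a) to all blocks meeting the map, with $r=\lceil C(n^2/L)^{4/3}\rceil$. The number of blocks has order $(n/r)^2\asymp(L/n^{5/4})^{8/3}$. If $n/r$ is bounded, the claim is trivial.

(b) By Lemma A.3(a), the cut contains a path of $F_G$ of diameter at least $cn$. In particular $L\ge cn$. Apply Lemma A.5(b) with $r=\lceil C(L/n)^4\rceil$ and $m=\lfloor cn/r\rfloor$. Again the claim is trivial if $n/r$ is bounded.

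(c) Take vertical strips of width $\delta n/(2D)$, centered at horizontal positions $in/D$ for $1\le i<D$. One simple top-to-bottom dual path in each strip defines a balanced plan.

In each strip choose a top-to-bottom corridor that is one block wide. Take it straight if $m=n/r$, and serpentine along alternate rows of blocks otherwise. It has order $m$ blocks, and any path traversing it visits all of them.

Start a simple random walk at the top face in the middle of a corridor. It stays in the corridor until it exits $\Lambda$ at the bottom with probability at least $n^{-1}e^{-Cm}$. This follows from the gambler's ruin estimate near the start and a constant probability of advancing through each further block.

Run Wilson's algorithm on $G^*$, rooted at $o$, from these $D-1$ faces. With probability at least $e^{-Cm}$, all the branches traverse their corridors. The probability that they give a particular plan $\xi$ is $\tau(G^*/\mathcal C(\xi)^*)/\tau(G^*)=w(\xi)$. The branches are paths of $F_G$. By Lemma A.5 with $\lambda$ large, lengths outside the stated range account for at most half of the total probability. ∎

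**Proof of Theorem 3.1.** The tree $T_G$ can be cut into a given plan $\xi$ with probability at least $w(\xi)$, and one tree yields at most $n^C$ plans. Hence the bounds in Proposition A.6(a,b) also hold for the total $w$-weight of the corresponding balanced plans. Lemma A.1 gives
$$
n^{-C}4^{-|\mathcal C(\xi)|}\le w(\xi)\le2^{D-|\mathcal C(\xi)|}. \tag{4}
$$
Therefore the balanced plans with exactly $L=u\Phi/\beta$ cut edges contribute to $Z_\rho$ at most
$$
n^Ce^{-c\Phi(u+u^{-4})}\quad(\rho>1),\qquad n^Ce^{\Phi(Cu-cu^{8/3})}\quad(\rho<1). \tag{5}
$$
When $\Phi\ge C\log n$, summing over $L\le2n^2$ gives $Z_\rho\le e^{-c\Phi}$ and $Z_\rho\le e^{C\Phi}$, respectively.

For the lower bounds we use Proposition A.6(c) and (4). If $\rho>1$, take $r=\lceil\beta^{-4/5}\rceil$ and $m=n/r$. This gives
$$
Z_\rho\ge n^{-C}e^{-Cm-C\beta mr^{5/4}}\ge e^{-C\Phi}.
$$
If $\rho<1$, take $r=\lceil A\beta^{-4/5}\rceil$ and $m=(n/r)^2$, with $A$ a large constant. This gives
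$$
Z_\rho\ge c\,e^{-Cm+cA^{5/4}m}\ge e^{c\Phi}.
$$
Dividing (5) by these bounds shows that $u$ lies between two positive constants, except with probability $e^{-c\Phi}$. ∎

**Proof of Theorem 3.2.** (a) Consider the balanced plans whose length is in the range of Theorem 3.1. If $\rho>1$, producing one requires a first cut of $G$ that is nondegenerate and has at most $C\Phi/\beta$ edges. If $\rho<1$, it requires some step to add at least $c\Phi/(D\beta)$ edges.

By Proposition A.6, each new tree permits such a cut with conditional probability at most $n^Ce^{-c\Phi}$. A union bound over the trees and Theorem 3.1 prove the claim.

(b) Draw $T_G$, delete $D-1$ uniformly chosen edges, and label the parts at random. The probability $p(\xi)$ of each plan is computable by the matrix-tree theorem and is at least $n^{-C}w(\xi)$. Hence
$$
\sum_\xi\frac{\pi_\rho(\xi)^2}{p(\xi)}\le n^C\frac{Z_{2\rho-1}}{Z_\rho^2}.
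$$
The bound (5) holds without a lower bound on $\Phi$, and for all exponents in $[-1,3]$. Together with $Z_1\le n^C$, it gives $Z_{2\rho-1}\le n^Ce^{C\Phi}$. Since $Z_\rho$ is nonincreasing in $\rho$, the lower bound proved above for $\rho>1$ gives $Z_\rho\ge n^{-C}e^{-C\Phi}$ throughout $[0,2]$.

The importance weights $\pi_\rho/p$ thus have mean one and variance at most $n^Ce^{C\Phi}$. Draw $N$ independent proposals and select one in proportion to its weight. The total variation error is at most the mean absolute deviation of the average weight from one. This is at most $(n^Ce^{C\Phi}/N)^{1/2}$. ∎

### A.3 Regularity

Fix $\rho>1$ and put $\kappa=(\rho-1)\log2$. A plan of straight strips and (4) give $Z_\rho\ge e^{-Cn}$. Lemma A.1(a) then gives
$$
\pi_\rho(|\mathcal C(\xi)|>L)\le e^{Cn-\kappa L}. \tag{6}
$$
Fix $K_0$ so that the right side is at most $e^{-n}$ when $L=K_0n$.

We will remove dense parts of a boundary and then restore population balance. Both steps use the following construction. A *port* of a rectangle $B$ is an edge from $V\setminus B$ into $B$. A *free corner* of $B$ is a corner where two free sides meet.

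**Lemma A.7 (Rerouting).** *Let $B$ have both sides longer than $2k+2$, and suppose it does not meet two opposite sides of the map. Label $V\setminus B$. Take between $1$ and $k$ ports, at distance greater than $k$ from the free corners. Take a noncrossing partition of these ports in which the outer ends in each group share a label.*

*Then $B$ can be labeled so that each group is connected through $B$ in its label, and each cell of $B$ is connected in its own label to the outer end of a port. At most $Ck\cdot\operatorname{perimeter}(B)$ cut edges meet $B$.*

*Proof.* Order the ports along the free sides. Give each group the depth $h$ equal to one plus the number of other groups between its first and last ports. Thus $h\le k$.

From each port of the group, draw a perpendicular path to the layer of cells at distance $h$ from $V\setminus B$. Join the tips in order along that layer. A group nested within another has smaller depth, so different groups give disjoint drawings.

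Give each drawing its group's label, and give each remaining component of $B$ the label of an adjacent drawing. Every cut edge inside $B$ then touches a drawing, which gives the bound. ∎

Let $\Omega_\Delta$ be the set of plans with at most $K_0n$ cut edges whose populations are all within $\delta n^2/D+\Delta$ of $n^2/D$.

**Lemma A.8 (Restoring Balance).** *There are $c_1,C_1>0$ such that, for $0\le\Delta\le c_1n^2$,*
$$
\sum_{\xi\in\Omega_\Delta}w(\xi)^\rho\le n^{C_1}e^{C_1\Delta/n}Z_\rho .
$$

*Proof.* All plans in this proof will be nondegenerate, with at most $(K_0+1)n$ cut edges. An *operation of size $p$* is an at most $n^C$-to-one map $\xi\mapsto\xi'$ that adds at most $C(1+p/n)$ cut edges and satisfies
$$
w(\xi')\ge n^{-C}e^{-Cp/n}w(\xi).
$$

*Step 1: A shift.* Suppose two disjoint squares of side $s\ge cn$ occupy the same rows. Suppose the left one lies in district $i$ and the right one in district $j\ne i$. For $p\le c'n^2$, with $c'$ small, we construct an operation of size $p$ that moves $p+O(n)$ cells from $j$ to $i$ and changes the other populations by $O(n)$.

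Let $Q$ be a rectangle whose vertical sides lie on the middle columns of the squares. Its bottom and top sides will have heights in $[s/8,3s/8]$ and $[5s/8,7s/8]$ above the base of the squares. The *band* of a horizontal side consists of the $h+1$ rows above it and the $h+1$ rows below it, within the columns of $Q$.

By Lemma A.3(b) and Markov's inequality, we can place each horizontal side $\ell$ so that:

- $U(\Gamma(\xi),\ell)\le C\log n$;
- its band contains at most $Ch$ cut edges;
- the two extreme rows of its band contain at most $k$ cut edges in total.

Here $k\ge1$ is a constant independent of $h$, and we take $h=2k+4$. The vertical sides are at distance at least $cn$ from $\Gamma(\xi)$. Thus $U(\Gamma(\xi),\partial Q)\le C\log n$.

Put $t=\lfloor p/\operatorname{height}(Q)\rfloor$, and slide the labels in $Q$ to the right by $t$. Discard the last $t$ columns, which have label $j$, and fill the first $t$ columns with label $i$.

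We now repair each band. Its columns within distance $t+4h$ of one of its original cut edges form $O(1)$ maximal intervals, of total length $O(t+1)$. Its other columns are monochromatic and unchanged by the slide.

For each interval, let $B$ be the part of the band over that interval, without the two extreme rows. The ring of cells surrounding $B$ has the same cyclic sequence of at most $k$ monochromatic runs before and after the slide. Group two runs if they were originally joined by a monochromatic path within $B$ and its ring. By planarity, this grouping is noncrossing. Each run has a port far from the corners, because a run containing a corner contains a whole vertical side. Lemma A.7, with one port per run, therefore restores all these connections.

Between the bands, the labeling has only been translated within monochromatic margins. Outside $Q$ and the bands, nothing has changed. Hence the result $\xi'$ is a plan. The repairs involve $O(t+1)$ cells, so the claims about populations and cut edges hold. We can recover $\xi$ from $\xi'$ given $Q$, $t$ and the original bands. These have $n^{O(1)}$ possibilities, since the bands had $O(1)$ cut edges.

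To compare weights, let $A$ be the part of $\Gamma(\xi)$ between the bands, and let $A'$ be the part outside $Q$ and the bands. Then $\Gamma(\xi)$ consists of $A\cup A'$ and $O(1)$ other faces. Writing $A+t$ for the translate of $A$, the set $\Gamma(\xi')$ consists of $(A+t)\cup A'$ and $O(t+1)$ other faces.

A walk meeting both $A+t$ and $A'$ meets both $\Gamma(\xi)$ and $\partial Q$. Lemmas A.1(c) and A.2 therefore give
$$
w(\xi)\le n^Cg(A)g(A'),\qquad w(\xi')\ge n^{-C}e^{-Ct}g(A+t)g(A').
$$
A walk meeting $A$ stays in $\Lambda$ after translation unless it comes within $t$ of the right boundary. That strip is at distance at least $cn$ from $A$, so such walks have mass $O(1)$ by Lemma A.2. Thus $g(A+t)\ge cg(A)$, and the shift is an operation of size $p$.

The shift changes labels only within distance $C(t+1)$ of $\Gamma(\xi)$. By symmetry, it is available in all four directions.

*Step 2: Any two districts.* Tile the map, up to a margin, by squares of side $\lfloor\theta n\rfloor$. By Lemma A.3(b), all but a fraction $O(\theta)$ of the tiles are monochromatic. For small constant $\theta$, each district therefore contains a fraction at least $c$ of the tiles, with $c$ independent of $\theta$.

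At least a fraction $c$ of the tile rows contain a tile of district $i$, and at least a fraction $c$ of the tile columns contain a tile of district $j$. Choose one such tile in each of these rows and columns. Their intersections make up a fraction at least $c^2$ of all tiles. Hence some intersection is monochromatic and differs from the two chosen tiles.

At most two shifts, through this intermediate tile, move $p+O(n)$ cells from $j$ to $i$ and change the other populations by $O(n)$. For the second shift we use concentric squares of half the side, which the first leaves monochromatic.

*Step 3: Rebalancing.* Let $\xi\in\Omega_\Delta$ have population vector $P$, and let $\bar P$ be the equal-population vector. Put $\lambda=C'(\Delta+n)/n^2$. The vector $\lambda(\bar P-P)$ is a sum of at most $D-1$ transfers between pairs of districts, each of size at most $\lambda n^2$.

Carry these out by Step 2. If $C'$ is large, the result is balanced despite the $O(n)$ errors. If $c_1$ is then small, all intermediate plans satisfy our standing assumptions. The composite is an operation of size $O(\Delta+n)$, and summing over $\xi$ proves the lemma. ∎

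**Proof of Theorem 4.1.** We may assume $r_0\ge\log n$. By (6), it suffices to consider balanced plans with at most $K_0n$ cut edges. We will choose a small constant $\eta$, and then a large $K_1$. Below, $C$ depends on neither.

Suppose $Q(v,r)$ contains more than $K_1r$ cut edges for some $r\ge r_0$, and take the largest such integer $r$. Then $r\le K_0n/K_1\le\eta n/10$, and $Q(v,4r)$ contains at most $4K_1r$ cut edges.

Put $k=2\lceil3K_0/\eta+D+1\rceil$. Choose a rectangle $B$ with $Q(v,r)\subseteq B\subseteq Q(v,2r)$ such that
$$
|\Gamma(\xi)\cap\partial B|\le CK_1, \tag{7}
$$
and no cut edge lies within distance $k+3$ of a free corner. To see that $B$ exists, choose its half-width and half-height independently and uniformly in $[r,2r]$, and intersect with $V$. Condition (7) holds with probability at least $3/4$. The corner condition fails with probability $O(k^2K_1/r)$.

We construct a plan $\xi'$ with a shorter boundary. Call the monochromatic components of $V\setminus B$ *pieces*. A piece is *local* if it lies in $Q(v,\eta n)$, and *large* otherwise. For small $\eta$, every district contains a large piece.

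*Step 1: Few connections are needed.* A large piece is either a whole district or is adjacent to $B$. In the second case it meets every sphere about $v$ of radius between $\eta n/2$ and $\eta n$. Each such sphere is a path or a cycle, and one of them carries at most $3K_0/\eta$ cut edges. So there are at most $k/2$ large pieces.

Let $B^+$ be the union of $B$ and the local pieces. Consider the monochromatic ports whose outer ends lie in large pieces. Group two of them if their inner ends are joined by a monochromatic path in $B^+$.

This grouping is noncrossing. Indeed, $V\setminus B^+$ is connected, because each large piece meets the connected set $V\setminus Q(v,\eta n)$. Contract it to one vertex. Since $B$ is connected, the ports appear around this vertex in the reverse of their cyclic order around $B$. Two crossing groups would then give two cycles that meet only at this vertex and cross there, which planarity forbids.

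View the ports as the edges of a bipartite multigraph between large pieces and groups. The large pieces of each district are connected in this graph. Choose a minimal set of ports that preserves these connections. It is a forest in which no group is a leaf, so it has at most $k$ ports. By the corner condition, we can choose them at distance greater than $k$ from the free corners.

*Step 2: Removing local pieces.* While a local piece $W$ remains, give it the other label with which it shares the most edges in $G[V\setminus B]$. Let $b(W)$ be the number of edges leaving $W$ in that graph. The relabeling removes at least $b(W)/D$ cut edges there and creates none.

Every cell of $W$ lies in a row or column that misses $B$. Its maximal segment of $W$ in that line has length at most $3\eta n$ and ends at an edge counted by $b(W)$. Thus $|W|\le3\eta n\,b(W)$. The process therefore terminates, and it relabels at most $3D\eta n$ cells per removed edge. At the end, every piece contains an original large piece.

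Now relabel $B$ by Lemma A.7, using the ports chosen in Step 1. If there are none, give all of $B$ the label of an adjacent cell. The result $\xi'$ is a plan.

*Step 3: Summation.* Let $S$ be the set of cut edges of $\xi'$ with both ends outside $B$. Then
$$
S\subseteq\mathcal C(\xi),\qquad L:=|\mathcal C(\xi)\setminus S|>K_1r,\qquad|\mathcal C(\xi')\setminus S|\le Ckr.
$$
At most $|B|+3D\eta nL\le6D\eta nL$ cells were relabeled. If $K_1\ge Ck$ and $6D\eta K_0\le c_1$, it follows that $\xi'\in\Omega_\Delta$ with $\Delta=6D\eta nL\le c_1n^2$.

Each component of $S^*$ is a component of $\mathcal C(\xi')^*$, or contains $o$, or meets $\Gamma(\xi)\cap\partial B$. By (7), there are at most $CK_1$ components. Lemma A.1(b) gives
$$
w(S)\le n^{CK_1}e^{Ckr}w(\xi').
$$

The pair $(B,\xi')$ determines $S$. By Lemma A.1(a), the plans $\xi$ giving specified values of $(r,B,L,\xi')$ have total weight
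$$
\sum_\xi w(\xi)^\rho\le n^Ce^{-\kappa L}w(S)^\rho\le n^{CK_1}e^{Ckr-\kappa L}w(\xi')^\rho .
$$
Sum over $\xi'$ using Lemma A.8, and divide by $Z_\rho$. The result is at most
$$
n^{CK_1+C_1}\exp\{Ckr-\kappa L+6C_1D\eta L\}.
$$
Choose $\eta$ so that also $6C_1D\eta\le\kappa/4$, and then $K_1$ so that also $Ck\le\kappa K_1/4$. The exponent is then at most $-\kappa K_1r_0/2$. There are polynomially many triples $(r,B,L)$, which completes the proof. ∎

### A.4 Convergence of the Proposed Algorithm

Take $r_0=\lceil C\log(n/\varepsilon)\rceil$, with $C$ large enough that $n^Ce^{-cr_0}\le\varepsilon$ for the constants of Theorem 4.1.

Suppose first that $r_0>cn$. By (6), we may restrict to plans with $L=O(\log(n/\varepsilon))$ cut edges, at a loss of probability $\varepsilon$. Their dual segments and the perimeter of the map form at most $D$ connected sets. We can enumerate these plans in time $n^Ce^{C(L+n)}$, which is polynomial in $n/\varepsilon$. From now on, assume $r_0\le cn$ with $c$ small.

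**Lemma A.9 (Typical Plans Are Admissible).** *For a large constant $K$, every balanced plan satisfying the conclusion of Theorem 4.1 is admissible.*

*Proof.* Split $V$ recursively. Consider a rectangle $Q$ with longer side $a>r_0$. By Lemma A.3(b) and Markov's inequality, one of the $a-1$ splitting lines $\ell$ across that side has both of the following properties: $U(\Gamma(\xi|_Q),\ell)\le CK_1\log n$, and the two adjacent lines of cells in $Q$ contain at most $CK_1$ label changes. Split along this line.

Every resulting rectangle has its free sides along at most four lines chosen for its ancestors. Since $U$ is increasing in both arguments and subadditive in the second, conditions 1 and 2 hold. Condition 3 follows from regularity and Lemma A.3(a). Condition 4 follows by induction from the small rectangles. ∎

Write $\nu(x)$ for the type of $x$. For a type $\nu$, let $Z_\nu$ be the sum of $\gamma(x)$ over all admissible fragments of that type.

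**Lemma A.10 (Replacement).** *For admissible fragments $x_1,\dots,x_j$ on disjoint rectangles,*
$$
\pi_\rho(\xi\text{ extends every }x_i)\le\prod_{i=1}^j\frac{n^C\gamma(x_i)}{Z_{\nu(x_i)}}.
$$

*Proof.* Assume $j\ge1$. Fix a labeling outside the rectangles $Q_i$ that completes the $x_i$ to a balanced plan. It also completes any admissible $y_i$ of the same types to a balanced plan. That plan has face set $A\cup\bigcup_i\Gamma(y_i)$, where the union is disjoint and $A$ does not depend on the $y_i$.

A walk meeting both $\Gamma(y_i)$ and another of these sets must meet $\partial Q_i$. Applying (1) repeatedly, and using condition 2, gives
$$
g(A)\prod_in^{-C}g(\Gamma(y_i))\le g\Big(A\cup\bigcup_i\Gamma(y_i)\Big)\le g(A)\prod_ig(\Gamma(y_i)).
$$
Raise to the power $\rho$. Use the upper bound for $y_i=x_i$, and sum the lower bound over all choices of the $y_i$. By Lemma A.1(c), the plan containing the $x_i$ carries at most the claimed fraction of the weight of this family of plans. Different outside labelings give disjoint families, so summing over them proves the lemma. ∎

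Set $Y^-(x)=0$ for admissible fragments that are not candidates, and $Y(x)=0$ for those not retained. The computations on disjoint rectangles are independent, and thinning preserves conditional means. Induction therefore gives $\mathbb EY^-(x)=\mathbb EY(x)=1$, so $\mathbb E\hat Z_\nu=Z_\nu$.

Let $M\le n^C$ be the number of types. For the analysis, consider the *capped algorithm*, in which the thinning step uses $\min\{\hat Z_\nu,MZ_\nu/\varepsilon\}$ in place of $\hat Z_\nu$. It also has $\mathbb EY(x)=1$. By Markov's inequality and a union bound, it agrees with Algorithm 1 with probability at least $1-\varepsilon$.

Put $a_x=MZ_{\nu(x)}/(\varepsilon N\gamma(x))$. In the capped algorithm, $q(x)<1$ implies $Y^-(x)/q(x)\le a_x$. Thus
$$
\mathbb E[Y(x)^2\mid\text{past}]\le Y^-(x)^2+a_xY^-(x). \tag{8}
$$

Call a set $F$ of admissible fragments on disjoint rectangles a *family*, and put $Y(F)=\prod_{x\in F}Y(x)$. Its *descendants* are its members, their children, and so on.

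**Lemma A.11 (Second Moments).** *For any families $F,F'$, the capped algorithm satisfies*
$$
\mathbb E[Y(F)Y(F')]\le\sum_{\mathcal A}\prod_{x\in\mathcal A}a_x,
$$
*where $\mathcal A$ ranges over all families of common descendants of $F$ and $F'$, including the empty family.*

*Proof.* Order the thinning decisions by area, breaking ties in a fixed way. We induct on the last member $x$ of $F\cup F'$; the claim is trivial when both families are empty. Write $F_x$ for $F$ with $x$ replaced by its children, or removed if its rectangle is small. Condition on all decisions before that for $x$.

If $x$ belongs only to $F$, the expectation equals $\mathbb E[Y(F_x)Y(F')]$, and the induction hypothesis applies. The case where $x$ belongs only to $F'$ is symmetric.

If $x$ belongs to both, (8) bounds the expectation by
$$
\mathbb E[Y(F_x)Y(F'_x)]+a_x\,\mathbb E[Y(F_x)Y(F'\setminus\{x\})].
$$
By induction, the first term is bounded by a sum over families not containing $x$. The families arising in the second expectation descend from $F'\setminus\{x\}$, so they avoid the rectangle of $x$. Adding $x$ to them gives distinct families containing $x$. ∎

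**Proof of Theorem 4.2.** A plan has at most $2n^2$ descendants. Expand the variance of $\hat Z$ over pairs $\xi,\xi'$ of admissible balanced plans, and apply Lemma A.11. The empty family cancels the product of the means. For each $\xi$ and each nonempty family of its descendants, sum over $\xi'$ by Lemma A.10. For the capped algorithm, this gives
$$
\operatorname{Var}\hat Z\le Z_\rho^2\left[\Big(1+\frac{n^CM}{\varepsilon N}\Big)^{2n^2}-1\right].
$$
A polynomial choice $N=\lceil n^{C'}/\varepsilon^4\rceil$ makes the right side at most $\varepsilon^3Z_\rho^2$. Lemma A.9 gives $(1-\varepsilon)Z_\rho\le\mathbb E\hat Z\le Z_\rho$. By Chebyshev's inequality, $\hat Z$ has relative error $O(\varepsilon)$ with probability $1-O(\varepsilon)$.

For sampling, put $W(\xi)=w(\xi)^\rho Y(\xi)$, and treat $\hat Z=0$ as failure. Summing over admissible balanced plans,
$$
\sum_\xi\left|\mathbb E\frac{W(\xi)}{\hat Z}-\pi_\rho(\xi)\right|\le\mathbb E\sum_\xi\left|\frac{W(\xi)}{\hat Z}-\frac{W(\xi)}{Z_\rho}\right|\le\mathbb E\left|1-\frac{\hat Z}{Z_\rho}\right|=O(\varepsilon).
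$$
The other plans have probability at most $\varepsilon$. Passing from the capped algorithm to Algorithm 1 adds error at most $\varepsilon$.

It remains to bound the running time. A fragment satisfying condition 3 is specified by a connected lattice graph with $O(r_0)$ edges and labels for its faces. These can be enumerated in time $e^{O(r_0)}$. Admissibility and canonical splits can be computed by dynamic programming over the $O(n^4)$ subrectangles. The weights $\gamma$ can be computed exactly from determinants, and the final weights $w^\rho$ to relative error $\varepsilon$.

The expected number of retained fragments is at most $2NM$, so it exceeds $2NM/\varepsilon$ with probability at most $\varepsilon$. Each nonzero $Y(x)$ is a power of two satisfying $1\le Y(x)\le\hat Z_{\nu(x)}/\gamma(x)$. It therefore has polynomial bit length whenever the caps are not exceeded. Stopping at a polynomial time limit adds only $O(\varepsilon)$ to the error. Rescaling $\varepsilon$ finishes the proof. ∎

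### A.5 Hardness

We first encode weighted path problems as maps. Let $\mathcal N$ be a plane multigraph with two terminals, together with an extra edge $e_0$ between them, such that $\mathcal N+e_0$ is plane and 2-edge-connected. In the planar dual, call the edge dual to $e_0$ $st$. Replace the dual of every other edge $e$ by $a_e$ parallel paths, each of length $b_e\ge2$. Assign populations so that the resulting simple planar map is two-centered.

A balanced plan cuts each replacement path at most once, since each district is connected and contains $s$ or $t$. It therefore determines a simple path $P$ between the terminals of $\mathcal N$.

An uncut gadget contributes $a_eb_e^{a_e-1}$ forests that connect its ends and $b_e^{a_e}$ that do not. A cut gadget contributes one forest, but it can be cut in $b_e^{a_e}$ ways. Give $e$ the conductance $c_e=b_e/a_e$, and let $\mathbf L^{\mathcal N}$ be the weighted Laplacian. Duality and the matrix-tree theorem show that, under $\pi_\rho$,
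$$
\Pr(P)\ \propto\ \Big(\det\mathbf L^{\mathcal N}_{V(\mathcal N)\setminus P}\prod_{e\in P}c_e\Big)^{\rho}\ \prod_{e\in P}b_e^{a_e(1-\rho)}. \tag{9}
$$

**Proof of Theorem 5.1.** *The case $\rho<1$.* Take $(a_e,b_e)=(A,2)$ for every edge. Up to a common factor, the expression in parentheses in (9) is a tree count between $1$ and $2^{|E(\mathcal N)|}$. The last product is $2^{A(1-\rho)|P|}$. For polynomially large $A$, a longest path is therefore drawn with probability at least $0.9$. Trying each edge as $e_0$ decides Hamiltonicity of 3-connected planar graphs, which is NP-complete (Garey and Johnson, 1979).

*The case $\rho>1$.* We reduce from planar vertex cover, which is also NP-complete (Garey and Johnson, 1979).

First we construct a weighted formula. Draw the input graph without crossings and with its vertices on a horizontal line, so that each edge crosses the line polynomially many times. Such a drawing is obtained by straightening a monotone curve through the vertices of a straight-line drawing.

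Replace each vertex by two neighboring variables $x,x'$, with heavy clauses $x\vee x'$ and $\neg x\vee\neg x'$ and a light clause $\neg x\vee\neg x$. Place a new variable at each point where an edge crosses the line. Each arc above the line becomes a heavy clause of two positive literals, using $x$ at an original vertex. Each arc below becomes a heavy clause of two negative literals, using $\neg x'$ at an original vertex.

Given $x'=\neg x$, the clauses along an edge can all be satisfied exactly when one of its endpoints has $x$ true. Give light clauses weight $k$, and give each heavy clause a weight that is a multiple of $k$ exceeding the total light weight. An assignment of minimum violated weight then gives a minimum vertex cover.

Next we construct $\mathcal N$. It is a chain of diamonds, one per variable, with the terminals at its two ends. Each diamond has an upper and a lower route of equal length, made of edges with $(a_e,b_e)=(2,2)$. Taking the upper route means that the variable is true.

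Represent a clause of weight $j$ by $j$ *clause edges* of conductance $M$. They join the upper routes of its variables if it is positive, and the lower routes if it is negative. With polynomially long routes, these edges form a noncrossing matching on interior route vertices.

Finally, join each interior route vertex to the left end of its diamond by a *ground edge*, drawn inside the diamond. Its conductance is $M$ if the vertex meets a clause edge, and $2M$ otherwise. Realize each clause or ground edge of conductance $c$ by $(a_e,b_e)=(A,Ac)$.

Consider a path $P$ that uses only route edges. The number $J$ of vertices off $P$ and both products in (9) do not depend on $P$. The matrix in (9) equals $M\mathbf L_0+\mathbf L_1$, where $0\preceq\mathbf L_1\preceq4I$ comes from the route edges. The matrix $\mathbf L_0$ has diagonal entries 2, and off-diagonal entries $-1$ for the clause edges with both ends off $P$. These are exactly the edges of violated clauses. If their number is $v(P)$, then
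$$
\mathbf L_0\succeq I,\qquad\det\mathbf L_0=2^J(3/4)^{v(P)}.
$$
Taking $M=4J$ gives
$$
1\le\frac{\det(M\mathbf L_0+\mathbf L_1)}{(2M)^J(3/4)^{v(P)}}\le(1+4/M)^J\le e.
$$
Since $v(P)$ is a multiple of $k$, a polynomially large $k$ puts at least $0.95$ of the weight of these paths on optimal assignments.

Any other path uses a clause or ground edge, and so incurs a factor at most $2^{-A(\rho-1)}$ in (9). The conductances do not depend on $A$, and the number of paths and all remaining ratios are at most exponential in a polynomial of the input size. A polynomially large $A$ therefore gives these other paths total probability at most $0.05$.

In both cases, a sampler with error $1/4$ finds a checkable solution of a yes-instance with probability greater than $1/2$. This would imply $\mathrm{NP}=\mathrm{RP}$. ∎
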